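# Model Selection for Average Reward RL: A Short Regret Analysis with Application to Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In online model selection, a learner is given $M$ classes of MDPs and does not know which of them describe its environment. Masoumian and Wright proposed the algorithm MRBEAR for the average reward version of this problem. They stated a regret bound of $\tilde O(MC_{m^*}^2\mathsf B_{m^*}(T))$, where $\mathsf B_{m^*}$ is the guarantee of the simplest well-specified class and $C_{m^*}$ is its coefficient. We give a short proof that examines each class once, just before its last round. It needs no induction, no bound on ratios of play counts and no asymptotic expansion.

The algorithm needs two small repairs: we show by counterexample that the theorem is false if either is left out. With them we prove the full bound, with the same probability and a smaller leading term. For the unrepaired algorithm, our argument gives the bound under the two conditions that the original proof takes for granted.

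## 1 Introduction

A reinforcement learner has to choose a state space. A small one may fail to describe the environment, and a large one is slow to learn. Online model selection runs a base algorithm on each of $M$ candidates and competes with the simplest adequate one, whose index is $m^*$.

Masoumian and Wright (2024), henceforth MW, study this problem under average reward. Their base algorithms have guarantees $\mathsf B_i(n)=C_i\sqrt{n\log(n/\delta)}$. Their main theorem (Theorem 4.1) states that, with probability at least $1-26MT\delta$, MRBEAR satisfies

$$
\mathsf{Reg}(T)\le\left(\frac{m^*C_{m^*}^2\log^{3/2}(T/\delta)}{(1-\alpha)^2C_0^2}+\frac{M}{1-\alpha}\right)\mathsf B_{m^*}(T)+O\big(\log^{3/2}(T/\delta)\big) \tag{1}
$$

for a specified $\alpha\in[\frac12,\frac34]$. The hidden constant depends on the parameters of the classes and on the known bound for the bias span. It does not depend on $T$, $\delta$ or the transition probabilities.

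Their proof first establishes a balancing invariant by induction and derives bounds on ratios of play counts. It then inserts these in the misspecification test and expands the result term by term (Lemmas 4.2–4.4 of MW).

**Main Question.** Is there a direct route to (1)? There is. The selection rule and the test each give one inequality at the last round of a class, and a product of three elementary factors combines them.

Two steps of the original proof do not hold as written.

1. Lemma 4.4 of MW covers only classes that are still active at the end, but it is summed over all misspecified classes. This leaves out the last epoch of an eliminated class, which can cost $\Omega(T)$.
2. The test relies on the realized regret of a well-specified class being at least $-2\,\mathsf{sp}(h^*)$. The lemma cited for this concerns expected rewards, and realized rewards fluctuate on the scale $\sqrt n$.

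Either defect alone makes (1) false (Proposition 3.1), so the statement cannot be proved exactly as printed. We check the test after every round and widen its margin. Theorem 4.1 then gives a bound stronger than (1). Corollary 4.4 treats the algorithm as printed.

**Application.** In a repeated game with $\boldsymbol A$ and $\boldsymbol B$ actions against an opponent of memory $m^*$, the leading term now grows with the memory as $(\boldsymbol{AB})^{m^*}$ rather than $(\boldsymbol{AB})^{3m^*/2}$.

Section 2 fixes the setting, Section 3 gives the algorithm and Section 4 proves the bound. Section 5 treats games. The appendix contains one tail estimate and the counterexamples.

### 1.1 Related Work

**Average Reward.** Epochs that end when a visit count doubles were used by Jaksch et al. (2010). The base algorithm PMEVI-DT is due to Boone and Zhang (2024). Concentration of cumulative reward through the bias function is standard (Jaksch et al., 2010; Sayedana et al., 2024). Our version uses a perturbed test function, a classical device (Kushner, 1984).

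**Model Selection.** Regret balancing was introduced by Abbasi-Yadkori et al. (2020), whose proof already looks at the last round of each learner. Apart from MW, the closest work is Pacchiano et al. (2020), which treats bandits and episodic RL. The elimination test, the use of a confidence margin in it, and the comparison of a surviving learner with the best one are theirs. They also obtain an overhead linear in $C_{m^*}$. Like MW, they go through a balancing invariant and ratios of play counts, which our proof avoids.

**State Representations.** Maillard et al. (2013) and Ortner et al. (2019) select among state representations under average reward by optimism. The idea of testing rewards after every round, and ending the epoch on a failure, appears in Maillard et al. (2013).

## 2 Notation and Problem Setting

### 2.1 Gain, Bias, and Regret

Rewards $R_t$ lie in $[0,1]$. We write $X_t$ for the state, $\mathcal F_t$ for the history before the action of round $t$, and $\mathsf{sp}(h)=\max h-\min h$.

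A weakly communicating MDP has a constant optimal gain $g$ and an optimal bias $h$ that solve the Bellman equation (Puterman, 1994). Hence, whatever action is taken,

$$
\mathbb E\big[R_t-g+h(X_{t+1})\mid\mathcal F_t\big]\le h(X_t). \tag{2}
$$

The regret is $\mathsf{Reg}(T)=Tg-\sum_{t=1}^TR_t$.

### 2.2 Base Algorithms

Class $i\in\{0,\dots,M-1\}$ has $\boldsymbol S_i$ states, $\boldsymbol A_i$ actions and its own copy $\mathsf{Alg}_i$ of PMEVI-DT. During an epoch, $\mathsf{Alg}_i$ follows one deterministic stationary policy. The epoch ends when the state-action pair about to be played has already doubled its count during the epoch, or has raised it from zero to one. This has two consequences.

- **(D1)** An epoch that starts after $n$ rounds of $\mathsf{Alg}_i$ lasts at most $n+\boldsymbol S_i$ rounds. Indeed, it uses one pair per state, and a pair with count $k$ is played at most $\max\{1,k\}$ times.
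- **(D2)** At most $\boldsymbol S_i\boldsymbol A_i(1+\log_2n)$ epochs are completed in $n$ rounds. Indeed, each pair can end at most $1+\log_2 n$ of them.

### 2.3 Model Selection Problem

The learner knows a span bound $c$ and the functions $\mathsf B_i(n)=C_i\sqrt{n\log(n/\delta)}$, where $0<C_0\le\dots\le C_{M-1}$. Put $n_0=\lceil\max\{c^5,9\}\rceil$.

**Assumption 2.1 (Realizability).** Every class $j\ge m^*$ is well specified, in the following sense.

- **(a)** The rounds of $\mathsf{Alg}_j$ follow a weakly communicating MDP of class $j$. Its optimal gain $g$ does not depend on $j$, and its optimal bias $h_j$ has span at most $c$.
- **(b)** For each $n\in[n_0,T]$, the probability that $\mathsf{Alg}_j$ plays at least $n$ rounds and has regret above $\mathsf B_j(n)$ over the first $n$ is at most $26\delta$.

These are the inputs of MW's analysis (their Assumptions 2.5–2.6 and inequality (2)). They take (b) from Theorem 5 of Boone and Zhang (2024), which concerns an uninterrupted run, and apply it to runs paused between epochs. We take it as given in the same way. No regret guarantee is assumed for $i<m^*$.

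MW set $C_j=\boldsymbol C^{1/3}\sqrt{(1+\mathsf{sp}(h_j))\,\mathsf{sp}(r_j)\boldsymbol S_j\boldsymbol A_j}$. The constant $\boldsymbol C$ is unspecified, and enlarging it preserves (b). We fix $\boldsymbol C\ge64$ and normalize the reward range $\mathsf{sp}(r_j)$ to $1$, so that

$$
C_j^2\ge16\,(1+\mathsf{sp}(h_j))\,\boldsymbol S_j\boldsymbol A_j\qquad(j\ge m^*). \tag{3}
$$

## 3 Algorithm

At any moment, let $N_i$ be the number of rounds that class $i$ has played and $U_i$ its total reward. Given margins $w_j\ge0$, class $i$ *passes the test* if

$$
\frac{U_i+\mathsf B_i(N_i)}{N_i}\ \ge\ \max_{j\ge i}\frac{U_j-w_j}{N_j}. \tag{4}
$$

> **Algorithm 1 (MRBEAR, from MW).** Use the margins $w_j=2c$. All classes start active.
>
> 1. Run each $\mathsf{Alg}_i$ for $n_0$ warm-up rounds.
> 2. Eliminate every class that fails (4). Stop if $T$ rounds have been played.
> 3. Pick an active class $i$ with the smallest $\mathsf B_i(N_i)$.
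> 4. Run $\mathsf{Alg}_i$ until its epoch ends or the horizon is reached, then return to step 2.

We write MRBEAR⁺ for this algorithm with two repairs.

- **(R1)** In step 4, also test class $i$ after each round, and return to step 2 as soon as it fails.
- **(R2)** Use the margins $w_j=\mathsf B_j(N_j)$.

Neither repair needs further information, and neither can be dropped.

**Proposition 3.1.** *Let $M=2$ and $\delta=T^{-2}$, so that (1) is claimed with probability at least $1-52/T$. Let $T$ be large.*

- **(a)** *Without (R1), for any margins, there is a three-state communicating MDP with bias span at most $2$ on which $\mathsf{Reg}(T)\ge T/48-3$ with probability at least $1/144$.*
- **(b)** *With $w_j=2c$, with or without (R1), there is an instance on which (1) fails with probability greater than $52/T$.*

The proof is in Appendix A.2. It is not used in the regret analysis.

## 4 Regret Analysis

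**Theorem 4.1 (Main theorem).** *In the setting of Section 2, for every $T$ and every $0<\delta<1$, with probability at least $1-26MT\delta$, MRBEAR⁺ satisfies*

$$
\mathsf{Reg}(T)\le\Big(2M+4\sum_{i<m^*}\frac{C_{m^*}}{C_i}\Big)\mathsf B_{m^*}(T)+\sum_{i=0}^{M-1}(n_0+3\boldsymbol S_i). \tag{5}
$$

*In particular, it satisfies (1).*

From now on assume $T>Mn_0$ and $26MT\delta<1$, since otherwise there is nothing to prove. To obtain (1) from (5), use $1/(1-\alpha)\ge2$, $C_{m^*}/C_i\le C_{m^*}^2/C_0^2$ and $\log(T/\delta)\ge1$. The last sum in (5) does not depend on $T$ or $\delta$.

We abbreviate the index $m^*$ to $*$. For $n\ge9$ we have $n/\delta\ge27$, and therefore

$$
\mathsf B_i(n),\quad \frac{\mathsf B_i(n)^2}{n},\quad \frac{n}{\mathsf B_i(n)}\quad\text{increase with }n,\qquad\text{and}\qquad \mathsf B_i(3n)\le2\mathsf B_i(n). \tag{6}
$$

Both algorithms have $w_*\le\mathsf B_*(N_*)$ after the warm-up. For MRBEAR this follows from (3), because $2c\le4\sqrt{n_0}$.

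**Regret Decomposition.** Let $\mathsf{Reg}_i=N_ig-U_i$ be the regret of class $i$ so far. The final values of these quantities add up to $\mathsf{Reg}(T)$. In terms of them, (4) reads

$$
\frac{\mathsf{Reg}_i-\mathsf B_i(N_i)}{N_i}\ \le\ \min_{j\ge i}\frac{\mathsf{Reg}_j+w_j}{N_j}. \tag{7}
$$

**High probability event and misspecification test.** Define

$$
\mathcal G=\big\{\text{at every test, }\ -w_j\le\mathsf{Reg}_j\le\mathsf B_j(N_j)\ \text{ for all }j\ge m^*\big\}.
$$

On $\mathcal G$, for $i\ge m^*$, the left side of (7) is nonpositive and the right side is nonnegative. So no well-specified class is ever eliminated.

**Lemma 4.2.** *For MRBEAR⁺, $\mathbb P(\mathcal G)\ge1-26MT\delta$.*

The upper inequality in $\mathcal G$ is Assumption 2.1(b). The lower one is a Chernoff bound, proved in Appendix A.1.

**Regret Balancing.** The rest of the argument is deterministic and applies to both algorithms.

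**Lemma 4.3.** *Assume $\mathcal G$. Suppose class $i$ passes a test at the start of, during, or at the end of one of its own epochs. Then at that moment*

$$
\mathsf{Reg}_i\le\Big(2+4\,\frac{C_*}{C_i}\,\mathbf 1\{i<m^*\}\Big)\mathsf B_*(T)+3\boldsymbol S_i .
$$

*Proof.* Since $\mathsf{Reg}_i\le N_i$, we may assume $N_i>3\boldsymbol S_i$. Let $n$ be the value of $N_i$ when the epoch began. By (D1), $N_i\le2n+\boldsymbol S_i$, so $\boldsymbol S_i<n$ and $N_i\le3n$. Class $i$ was picked while class $m^*$ was active, so $\mathsf B_i(n)\le\mathsf B_*(N_*)$. By (6),

$$
\mathsf B_i(N_i)\le2\mathsf B_*(N_*)\le2\mathsf B_*(T). \tag{8}
$$

Together with $\mathcal G$, this settles the case $i\ge m^*$.

For $i<m^*$, take $j=m^*$ in (7). Since $\mathsf{Reg}_*+w_*\le2\mathsf B_*(N_*)$, we get

$$
\mathsf{Reg}_i\le\mathsf B_i(N_i)+2\,\frac{N_i\,\mathsf B_*(N_*)}{N_*}.
$$

The first term is bounded by (8). For the second, (6) and (8) give

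$$
\frac{N_i\,\mathsf B_*(N_*)}{N_*}
=\frac{N_i}{\mathsf B_i(N_i)}\cdot\frac{\mathsf B_i(N_i)}{\mathsf B_*(N_*)}\cdot\frac{\mathsf B_*(N_*)^2}{N_*}
\le\frac{T}{\mathsf B_i(T)}\cdot2\cdot\frac{\mathsf B_*(T)^2}{T}
=2\,\frac{C_*}{C_i}\,\mathsf B_*(T).\qquad\blacksquare
$$

*Proof of Theorem 4.1.* By Lemma 4.2 it suffices to work on $\mathcal G$. A class that plays only in the warm-up has regret at most $n_0$. By (R1), every other class passed the test just before its last round. Lemma 4.3 bounds its regret at that moment, and the last round adds at most $1\le n_0$. Summing over the classes gives (5). $\blacksquare$

**Corollary 4.4 (The algorithm as printed).** *On $\mathcal G$, MRBEAR satisfies (5) once we add the regret of the epochs, at most $m^*$ in number, at whose end the running class fails the test.*

*Proof.* Apply Lemma 4.3 at the end of the last epoch of each class if it passes the test there, and at the start of that epoch otherwise. Classes that play only in the warm-up are treated as above. $\blacksquare$

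The proof in MW treats the lower inequality in $\mathcal G$ as automatic and every misspecified class as active at the end. Under those two conditions nothing has to be added, and Corollary 4.4 gives (5), hence (1), for the unmodified algorithm.

## 5 Application to Repeated Games

A learner with $\boldsymbol A\ge2$ actions faces an opponent with $\boldsymbol B\ge2$ actions. The opponent's fixed strategy depends on the last $m^*<M$ action pairs. MW let class $i$ use the last $i$ pairs as its state, so $\boldsymbol S_i=(\boldsymbol{AB})^i$. With a common span in all the guarantees, $C_i=C_0(\boldsymbol{AB})^{i/2}$.

**Corollary 5.1.** *In this game, under the assumptions of Section 2, with probability at least $1-26MT\delta$, MRBEAR⁺ satisfies*

$$
\mathsf{Reg}(T)\le C_0\Big(2M(\boldsymbol{AB})^{m^*/2}+8(\boldsymbol{AB})^{m^*}\Big)\sqrt{T\log(T/\delta)}+Mn_0+4(\boldsymbol{AB})^{M-1}.
$$

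*Proof.* Since $\boldsymbol{AB}\ge4$, we have $\sum_{i<m^*}C_*/C_i\le2(\boldsymbol{AB})^{m^*/2}$ and $3\sum_i\boldsymbol S_i\le4(\boldsymbol{AB})^{M-1}$. Insert these in (5). $\blacksquare$

## 6 Conclusion

The regret bound for multiplicative balancing follows from inspecting each class at a single moment. Lemma 4.3 replaces the three lemmas of the original analysis. It also removes a factor $C_{m^*}/C_0$ and a factor $\log^{3/2}(T/\delta)$ from the cost of the misspecified classes. For the bound to hold with the stated probability, the test has to interrupt failing epochs and allow for random fluctuations.

**Future Work.** It would be useful to verify Assumption 2.1(b) in detail for paused runs of PMEVI-DT, whose bias estimator uses trajectories that cross epoch boundaries. Our second counterexample gives the classes different action sets, and we leave open whether (R2) is needed when they share one.

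## References

- Y. Abbasi-Yadkori, A. Pacchiano and M. Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.
- V. Boone and Z. Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
- W. Feller (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- H. J. Kushner (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
- O.-A. Maillard, P. Nguyen, R. Ortner and D. Ryabko (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*. arXiv:1302.2553.
- A. Masoumian and J. R. Wright (2024). Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069. Also in *AISTATS 2026*, PMLR 300:4303–4311. All our numbering and comments refer to the arXiv version.
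- R. Ortner, M. Pirotta, R. Fruit, A. Lazaric and O.-A. Maillard (2019). Regret bounds for learning state representations in reinforcement learning. *NeurIPS*.
- A. Pacchiano, C. Dann, C. Gentile and P. Bartlett (2020). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
- B. Sayedana, P. E. Caines and A. Mahajan (2024). Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551.

## Appendix A Missing Proofs

### A.1 Proof of Lemma 4.2

Fix $j\ge m^*$ and $n\in[n_0,T]$. Put

$$
x=\mathsf B_j(n),\qquad h=h_j-\min h_j,\qquad H=1+\mathsf{sp}(h_j),\qquad d=\boldsymbol S_j\boldsymbol A_j.
$$

Let $E$ be the event that $N_j$ reaches $n$ and $\mathsf{Reg}_j<-x$ at that moment. We show that $\mathbb P(E)\le\delta^2$.

If $x\ge n$, then $E$ is empty. Otherwise let $\lambda=x/(4Hn)\le1/(4H)$. For $|u|\le1$ we have $e^{\lambda u}\le1+\lambda u+\lambda^2\le1+2\lambda$. So in any round $t$ of class $j$,

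$$
e^{\lambda(R_t-g)}\big(1+\lambda h(X_{t+1})\big)\le1+\lambda\big(R_t-g+h(X_{t+1})\big)+2\lambda^2H .
$$

By (2), the conditional mean of the right side is at most $(1+\lambda h(X_t))\,e^{2\lambda^2H}$. Thus

$$
Y_t=e^{\lambda(R_t-g)-2\lambda^2H}\;\frac{1+\lambda h(X_{t+1})}{1+\lambda h(X_t)}
$$

has conditional mean at most $1$. Let $Z$ be the product of the $Y_t$ over the first $n$ rounds of class $j$, or over all its rounds if there are fewer. The class that plays a round is chosen before that round, so $\mathbb EZ\le1$.

Class $j$ is paused only after the warm-up or after a completed epoch. By (D2), the rounds in question form at most $2+d(1+\log_2n)\le d\log_2(8n)$ intervals of consecutive times. On each interval the fractions telescope to at least $1/(1+\lambda H)\ge4/5\ge2^{-1/3}$. Their total product is therefore at least $(8n)^{-d/3}\ge n^{-d}$. On $E$, using (3),

$$
Z\ge n^{-d}e^{\lambda x-2\lambda^2Hn}=n^{-d}e^{x^2/(8Hn)}\ge n^{-d}(n/\delta)^{2d}\ge\delta^{-2}.
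$$

Markov's inequality gives $\mathbb P(E)\le\delta^2$.

There are at most $M(T-8)$ pairs $(j,n)$. A union bound with Assumption 2.1(b) gives $\mathbb P(\mathcal G^c)\le M(T-8)(26\delta+\delta^2)\le26MT\delta$, because $T\delta<1$. $\blacksquare$

### A.2 Proof of Proposition 3.1

Both examples use only the epoch structure of PMEVI-DT described in Section 2.2.

**(a) The last epoch.** There are three states $s,y,z$ and two actions $a,b$. The run starts in $s$, and the reward is $1$ in $s$ and $0$ elsewhere.

- In $s$, either action leads to $y$ with probability $1/T$ and otherwise stays.
- In $y$, action $a$ stays and action $b$ leads to $z$.
- In $z$, action $b$ stays and action $a$ leads to $s$.

The Bellman equation is solved by $g=T/(T+2)$ and $(h(s),h(y),h(z))=(0,-2g,-g)$, so we take $c=2$. Class $1$ observes the state and class $0$ has a single state, so $m^*=1$. Class $0$ repeats one action throughout each epoch, and no repeated action leads from $y$ back to $s$.

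Fix any internal randomness of the learner, and consider the run in which the state never leaves $s$. Every reward is $1$, so both classes always pass the test. Class $1$ is picked only when $N_1\le N_0$. It sees only one state, so an epoch at most doubles $N_1$. Hence $N_1\le2N_0$ throughout, and class $0$ plays some action at least $T/6$ times.

The last epoch in which class $0$ uses this action starts with a count of at least $T/12$. The previous such epoch doubled the count, so it has length $\ell\ge T/24$.

The true run agrees with this one until it first leaves $s$. The probability that this happens in the first $\lceil\ell/2\rceil$ rounds of the epoch just found is at least

$$
\frac{T}{48}\cdot\frac1T\Big(1-\frac1T\Big)^T\ge\frac1{144}.
$$

Without (R1) the epoch continues, and its remaining $\lfloor\ell/2\rfloor\ge T/48-1$ rounds earn nothing. Since $Tg\ge T-2$, the regret is at least $T/48-3$. The right side of (1) is only $O(\sqrt T\log^2T)$.

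**(b) The margin.** MW allow each class its own action set. Class $0$ has one state and one action, which pays $1/2$. Class $1$ has one different action, whose plays are grouped into consecutive blocks of length $\ell\ge2$. Each block has an independent fair bit, and every play in the block pays that bit.

The state of class $1$ consists of the bit $v$ and the number $r\in\{1,\dots,\ell\}$ of plays left in the block. Its gain is $1/2$ and its bias is $(v-\frac12)r$, which has span $\ell$. Take $c=\ell$, $C_0=4$ and $C_1=4\sqrt{2\ell(1+\ell)}$. Assumption 2.1(b) is trivial for class $0$ and follows from Hoeffding's inequality for class $1$. So $m^*=0$, and with $L=\log(T/\delta)=3\log T$ the right side of (1) is at most $32\sqrt{TL}+O(L^{3/2})$.

Condition on the first $\lceil600L\rceil$ plays of class $1$ all paying $1$. This event has probability $T^{-O(1/\ell)}$, with an absolute implied constant.

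While class $1$ has seen only ones, the right side of (4) is at least $1-2\ell/\ell^5>3/4$. The left side for class $0$ is at most $1/2+4\sqrt{L/N_0}$, so class $0$ passes only if $N_0<256L$. While class $0$ is active, class $1$ is picked only when $N_1\le N_0$. By (D1), $N_1$ then stays below $512L+2\ell\le600L$, so class $1$ does continue to see only ones. Therefore class $0$ is eliminated within $O(L)$ rounds.

The rest of the run contains $q=T/\ell-O(L)$ complete blocks with fresh bits. We use the following form of the de Moivre–Laplace theorem (Feller, 1968, §VII.6). If $u\to\infty$ and $u=o(q^{1/6})$, then the probability that $q$ fair bits contain more than $q/2+u\sqrt q/2$ zeros is asymptotic to the standard normal tail at $u$.

Take $u=68\sqrt{L/\ell}$. With conditional probability $T^{-O(1/\ell)}$, the regret is at least $(34-o(1))\sqrt{TL}$, which violates (1). For a sufficiently large fixed $\ell$, the overall probability $T^{-O(1/\ell)}$ exceeds $52/T$ for all large $T$. $\blacksquare$
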